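# A Dichotomy for Cutting Planes from Gadgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Vu glue valid inequalities, called *gadgets*, into cutting planes. They separate these cuts when the gadgets force pairs of Boolean properties to be equal or unequal, and they ask about more complex gadgets. We classify the case in which each gadget imposes one constraint from a fixed finite language $\Gamma$ over a finite domain. If the core of $\Gamma$ has a near-unanimity polymorphism, then a family of cuts that can be separated exactly in polynomial time implies all gadget cuts, up to a constant factor that depends only on $\Gamma$. For every other $\Gamma$, even gadget cuts that are almost maximally violated cannot be found in polynomial time, unless $\mathcal P=\mathcal{NP}$. Thus, assuming $\mathcal P\neq\mathcal{NP}$, a minimum-weight unsatisfiable subset of a $\Gamma$-instance can be approximated within a constant factor if and only if the core of $\Gamma$ has a near-unanimity polymorphism. Assuming FPT $\neq$ W[1], we also determine when exact separation of the gadget cuts is possible.

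**Keywords:** cutting planes; gadgets; separation; constraint satisfaction; unsatisfiable cores; near-unanimity

## 1 Introduction

Many cutting planes for integer programs express one idea: certain valid inequalities cannot all be tight at the same feasible solution, so their slacks must sum to at least one. Letchford and Vu [20] turned this idea into a general method. A *gadget* is a valid inequality whose tight solutions satisfy a known logical condition, and any set of gadgets with contradictory conditions yields a cut. For conditions of the form $x_i=x_j$ or $x_i\ne x_j$, they obtain a separation algorithm based on odd cycles. They propose the study of more complex conditions as a topic for future research.

The purpose of this paper is to find out how far the method extends. We allow the conditions to come from any fixed finite set $\Gamma$ of relations on a finite domain, with one constraint per gadget. Separation then amounts to finding an unsatisfiable set of constraints of small total weight. We show that the approximability of this problem is governed by *near-unanimity polymorphisms*, which generalise the majority operation that preserves 2-SAT.

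- If the core of $\Gamma$ has such a polymorphism, then certain *tree inequalities* can be separated in polynomial time, and they imply every gadget cut up to a constant factor (Theorem 1).
- Otherwise, no constant-factor approximation is possible unless $\mathcal P=\mathcal{NP}$ (Theorem 2).

We also characterise the languages for which the constant factor can be avoided, assuming FPT $\ne$ W[1] (Theorem 3).

The first result is the main one. It rests on a new structural fact about constraint satisfaction: under near-unanimity, every unsatisfiable weighted instance has a refutation of bounded width whose weight, *counting each constraint once for every use*, is at most a constant times the weight of the instance.

The paper is organised as follows. Section 2 reviews the literature. Section 3 defines the cuts and states the results. Section 4 proves Theorem 1, Section 5 proves Theorems 2 and 3, and Section 6 concludes.

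Throughout, $D$ is a finite set and $\Gamma$ is a finite set of relations on $D$, each of arity at most $r$. A *constraint* $C$ consists of a relation $R_C\in\Gamma$ and a tuple of variables, its *scope*. An *instance* is a list of constraints, and a *conflict* is an unsatisfiable sublist. Weights are always non-negative. Binary relations are composed from left to right, and $We$ denotes the image of a set $W$ under a relation $e$. A binary relation $e$ is *idempotent* if $ee=e$.

## 2 Literature Review

We cover gadgets in Subsection 2.1, polymorphisms in Subsection 2.2, small conflicts in Subsection 2.3, and two structural tools in Subsection 2.4.

### 2.1 Gadgets and odd cycles

Caprara and Fischetti [9] separate $\{0,\frac12\}$-cuts by an odd cycle computation when each row has two odd coefficients. The *odd gadget cycle* (OGC) inequalities of [20] generalise these cuts. An OGC inequality counts a gadget once for each edge of the cycle that it supplies, so it can be weaker than the cut that counts each gadget once. Controlling such repetitions is the central issue below. For mod-$k$ cuts, Caprara *et al.* [10] give an algorithm for the maximally violated case, in which all slacks involved are zero.

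### 2.2 Polymorphisms

A *polymorphism* of $\Gamma$ is an operation on $D$ that, applied coordinatewise, preserves every relation in $\Gamma$. An operation $f$ of arity $k+1\ge3$ is a *near-unanimity* (NU) operation if it returns $a$ whenever at least $k$ of its arguments equal $a$. The *core* of $\Gamma$ is its restriction to the image of a unary polymorphism with smallest image. Passing to the core does not change which instances are satisfiable, and every unary polymorphism of a core is an automorphism.

A relation is *pp-definable* if it can be defined from the given relations using conjunction, equality and existential quantification. A non-empty relation is pp-definable if and only if all polymorphisms preserve it; see [7].

Let $\Gamma$ be a core, and let $\Gamma^c$ be $\Gamma$ together with all singleton unary relations. Let $\mathcal V$ be the variety generated by the algebra of polymorphisms of $\Gamma^c$. We need the following three results.

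- **(A1)** If $\mathcal V$ is congruence distributive, then $\Gamma$ has an NU polymorphism (Barto [3]).
- **(A2)** If $\mathcal V$ is not congruence meet-semidistributive, then $\Gamma^c$ *pp-constructs* the three-variable linear equations over $\mathbb Z_p$, for some prime $p$. That is, some structure on a power of $D$, with relations pp-definable from $\Gamma^c$, is homomorphically equivalent to $\mathbb Z_p$ with those equations (see [4, 7]).
- **(A3)** $\mathcal V$ is congruence modular if it has terms $m_0,\dots,m_n$ as follows (Day [14]). The terms $m_0(a,b,c,d)=a$ and $m_n(a,b,c,d)=d$ are projections, and $m_i(a,b,b,a)=a$ for all $i$. Moreover, $m_i$ and $m_{i+1}$ agree on $(a,a,d,d)$ for even $i$, and on $(a,b,b,d)$ for odd $i$.

### 2.3 Small conflicts

A smallest conflict in a 2-CNF formula can be found in polynomial time [8]. For Horn formulas, finding short refutations is hard even approximately [1]. The parameterised complexity of finding small conflicts is studied in [17]. We know of no earlier classification of polynomial-time approximability over arbitrary finite domains. Near-unanimity also appears in work on the different problem of *deleting* few constraints to make an instance satisfiable [11, 13].

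We use two hard problems.

- **(H1)** Given a monotone Boolean formula, find a satisfying assignment with the fewest true variables [1, 15].
- **(H2)** For a fixed prime $p$, given a linear code over $\mathbb Z_p$ and a vector, find a nearest codeword [2].

Both are $\mathcal{NP}$-hard to approximate within any constant factor. For every $\gamma<1/2$, neither can be approximated within $2^{\log^\gamma n}$ in polynomial time, unless $\mathcal{NP}$ has quasi-polynomial-time algorithms.

### 2.4 Pathwidth and factorisation trees

The closest precursor of Theorem 1 is the following result of Barto, Kozik and Willard [6], which extends [12].

- **(T1)** If $\Gamma$ has an NU polymorphism, there is a constant $L$ with the following property. For every unsatisfiable instance $I$, some unsatisfiable instance maps homomorphically to $I$ and has a path decomposition with bags of size at most $L$.

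This gives no bound on how many constraints are mapped to the same constraint of $I$.

The second tool is due to Simon [23]. Consider a word whose letters have values in a finite semigroup. A *factorisation tree* is an ordered tree whose leaves are the letters of the word. Each inner node either has two children, or has children that all multiply out to the same idempotent element.

- **(T2)** Every non-empty word has a factorisation tree of height at most $H$, where $H$ depends only on the semigroup.

## 3 Gadgets, Tree Inequalities and Separation

### 3.1 Gadgets over a constraint language

Let $S$ be the set of feasible solutions of an integer program. A *property* is a function from $S$ to $D$. The properties will play the role of the variables in our constraints.

**Definition 1** *A "$\Gamma$-gadget" is a linear inequality together with a constraint $C$ on the properties. Its slack $s_C(x)$ must be non-negative on $S$, and at least $1$ at each $x\in S$ whose properties violate $C$.*

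For example, a valid inequality with integral coefficients is a gadget if all of its tight solutions satisfy $C$. Gadgets that impose a bounded number of constraints are covered by adding the conjunctions to $\Gamma$, which does not change the polymorphisms.

A collection of gadgets determines an instance $I$. Every conflict $F\subseteq I$ gives the valid *conflict inequality*
$$\sum_{C\in F}s_C(x)\ge1 .$$
These are the cuts of [20, Lemma 1], extended to multi-valued properties.

Let $x^*$ be the point to be separated. We may assume that it satisfies the gadgets themselves, and we set $w_C=s_C(x^*)$. Finding a most violated conflict inequality is then the problem Min-Conflict($\Gamma$): given an unsatisfiable weighted instance, find a conflict $F$ of minimum weight $w(F)$.

Conversely, every instance with weights in $[0,1]$ arises in this way. Encode the assignments by 0-1 variables, add a 0-1 variable $s_C$ that must equal $1$ when $C$ is violated, and use the gadgets $s_C\ge0$.

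### 3.2 Tree inequalities

**Definition 2** *A "$t$-tree" is a rooted tree in which each node has a bag of at most $t$ variables, and carries some constraints whose scopes lie in the bag. A "realisation" gives each node an assignment to its bag that satisfies its constraints, so that adjacent nodes agree on common variables. The tree is a "refutation" if it has no realisation.*

The same constraint may be carried by many nodes. If $C$ is carried $m_C$ times, the *weight* of the tree is $\sum_C m_Cw_C$. The constraints in a refutation form a conflict, so the *$t$-tree inequality*
$$\sum_C m_C\,s_C(x)\ge 1$$
is valid. OGC inequalities are $3$-tree inequalities: for an odd cycle $v_1,\dots,v_\ell$, use a path of bags $\{v_1,v_i,v_{i+1}\}$.

The realisations of a tree are the solutions of a $\Gamma$-instance with several copies of each variable. Passing to the core therefore does not change which trees are refutations.

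**Proposition 1** *For fixed $\Gamma$ and $t$, one can find in polynomial time the multiplicities $m_C$ of a minimum-weight refutation by a $t$-tree, if one exists.*

**Proof.** A *state* is a pair $(B,\rho)$, where $B$ is a bag and $\rho\subseteq D^B$. It represents the trees with root bag $B$ whose realisations induce exactly $\rho$ at the root. There are polynomially many states. All trees are generated from the states $(B,D^B)$, at cost zero, by three operations:

- add a constraint $C$ to the root, at cost $w_C$;
- add a new root with another bag, at no cost;
- merge two roots with the same bag, adding the two costs.

In each case, the new state is determined by the old ones. Knuth's extension of Dijkstra's algorithm [19] finds a cheapest derivation of every state, and we take the cheapest with $\rho=\emptyset$. The derivation is an acyclic digraph of polynomial size, from which the $m_C$ can be computed in binary. □

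### 3.3 The main results

**Theorem 1** *Suppose that the core of $\Gamma$ has an NU polymorphism. Then there are constants $t$ and $c$, depending only on $\Gamma$, such that every weighted conflict $F$ has a refutation by a $t$-tree of weight at most $c\,w(F)$. Consequently:*

1. *Every point that satisfies the gadgets and the $t$-tree inequalities satisfies $\sum_{C\in F}s_C(x)\ge 1/c$ for every conflict $F$.*
2. *Min-Conflict($\Gamma$) has a polynomial-time $c$-approximation algorithm.*

The first consequence is immediate. For the second, return the constraints used by the tree from Proposition 1.

**Theorem 2** *Suppose that the core of $\Gamma$ has no NU polymorphism. Then Min-Conflict($\Gamma$) is $\mathcal{NP}$-hard to approximate within any constant factor, even with 0-1 weights. For every $\gamma<1/2$, it has no polynomial-time $2^{\log^\gamma n}$-approximation on instances of size $n$, unless $\mathcal{NP}$ has quasi-polynomial-time algorithms.*

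To interpret this, fix $\delta\in(0,1)$. Consider a separation routine that returns only violated conflict inequalities, and that succeeds whenever some conflict has total slack at most $\delta$. Running it on rescaled 0-1 weights gives a $(1/\delta)$-approximation. So no such routine runs in polynomial time for these languages, unless $\mathcal P=\mathcal{NP}$.

For exact separation we need one more notion. A *splitting* of an instance is obtained by distributing the occurrences of each variable among one or more copies of it. It is *proper* if at least two copies of some variable are used. An unsatisfiable instance is *irreducible* if deleting any constraint, or taking any proper splitting, makes it satisfiable. The *graph* of an instance joins two variables when they share a scope.

**Theorem 3** *If the graphs of the irreducible $\Gamma$-instances have bounded treewidth, then the conflict inequalities can be separated exactly in polynomial time. Otherwise they cannot, unless FPT = W[1].*

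### 3.4 Additional remarks

1. Theorem 1 covers all Boolean languages built from 2-clauses. It covers those built from unit clauses, implications and positive clauses of bounded length. On larger domains, it covers constraints $u=\pi(v)$ for permutations $\pi$, such as relations between two residues. It also covers all relations preserved by the median, such as $\pm u\pm v\le a$ on a range of integers.

2. Theorem 2 applies to Horn clauses with three literals, and to parity constraints on three variables, when both constants are available. Conflicts of total slack *zero* are easy to find for these languages.

3. Gadgets can be generated on the fly, as proposed in [20]. Suppose that the properties are the variables of a 0-1 program with LP relaxation $K$, and that $x^*\in K$. Given a constraint $C$, consider the affine functions that are non-negative on $K$, and at least $1$ on each face obtained by fixing the scope of $C$ to a forbidden tuple. By Farkas' lemma, minimising their value at $x^*$ is a linear program. There are polynomially many constraints $C$, so Proposition 1 and Theorem 1 apply to all such gadgets at once.

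## 4 Languages with a Near-Unanimity Polymorphism

In this section we prove Theorem 1. We pass to the core, let $f$ be an NU polymorphism of arity $k+1$, take $L$ from (T1), and set $Q=D^L$ and $t=6L$. All trees are $t$-trees whose constraints come from the given conflict.

The plan is as follows. We write the refutation given by (T1) as a word, and factorise it using (T2). In a long repetitive part of the word, a constraint that is really needed must record one bit of information about the current state. Two occurrences of such a constraint then provide a shortcut, and a covering argument shows that there are enough shortcuts.

### 4.1 Words

A *word* $u$ consists of $L$-tuples of variables $X_0,\dots,X_m$, one for each *position*, and letters $u_1,\dots,u_m$. We call the $L$ coordinates *registers*. Each letter $u_i$ has a relation $[u_i]\subseteq Q^2$ and is of one of two kinds.

- A *move* specifies some registers in which $X_{i-1}$ and $X_i$ hold the same variables. Its relation consists of the pairs of states that agree on those registers.
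- A *test* has $X_{i-1}=X_i$. It specifies a constraint $C$, and registers that hold the scope of $C$. Its relation consists of the pairs $(x,x)$ such that the tuple *read* from those registers of $x$ lies in $R_C$.

We write $[u]=[u_1]\cdots[u_m]$, and we let $u(i,j]$ denote the *factor* between positions $i$ and $j$. All these relations are preserved by $f$. We let $w(u)$ be the total weight of the *distinct* constraints tested in $u$. A *relaxation* of $u$ replaces some tests by identity moves, which can only enlarge $[u]$.

Take the path decomposition from (T1), and assign different registers to variables that share a bag. Reading the decomposition from left to right gives a word $u$ with $[u]=\emptyset$, all of whose tests come from the given conflict.

A tree *proves* a statement about some variables if they lie in its root bag and the statement holds at the root in every realisation. We will repeatedly use the following gluing rule.

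> If several statements and a consequence of them involve at most $t$ variables in total, then the consequence has a proof whose weight is the sum of the weights of their proofs.

Indeed, one simply attaches the proofs to a new root that contains all these variables.

Let $\mathrm{cost}(u)$ be the least weight of a proof that $(X_0,X_m)\in[u]$. A single letter has cost at most its weight, and $\mathrm{cost}(uv)\le\mathrm{cost}(u)+\mathrm{cost}(v)$. A proof that $(X_0,X_m)\in\emptyset$ is a refutation. So Theorem 1 follows from the next proposition.

**Proposition 2** *There is a constant $c$, depending only on $\Gamma$, such that $\mathrm{cost}(u)\le c\,w(u)$ for every word $u$.*

### 4.2 Two algebraic lemmas

Let $\Pi\subseteq Q$ be closed under $f$. A *polynomial* is an operation on $\Pi$ built from $f$ and constants in $\Pi$. Polynomials preserve every reflexive binary relation that $f$ preserves. A quasi-order on $\Pi$ is *compatible* if $f$ preserves it. By transitivity, it is enough that all unary polynomials preserve it.

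Fix $p,q\in\Pi$, and let $\kappa$ be maximal among the compatible quasi-orders that do not contain $(p,q)$. We write $x\le y$ for $(x,y)\in\kappa$.

The first lemma adapts the minimal-set arguments of Pálfy [22] and of Hobby and McKenzie [18].

**Lemma 1** *There is a unary polynomial $g$ such that $g(p)\not\le g(q)$ and $g(\Pi)=\{g(p),g(q)\}$.*

**Proof.** Among the unary polynomials with $g(p)\not\le g(q)$, choose one with the smallest range $N$. Put $a=g(p)$, $b=g(q)$ and $n=|N|!$. By minimality:

$(*)$ every unary polynomial $\varphi$ with $\varphi(a)\not\le\varphi(b)$ is injective on $N$.

Add to $\kappa$ the pairs $(h(a),h(b))$, for all unary polynomials $h$, and take the transitive closure. This is a larger compatible quasi-order, so it contains a chain from $p$ to $q$. Applying $g$ to the chain, we find $h$ with $g(h(a))\not\le g(h(b))$. By $(*)$, the map $g\circ h$ permutes $N$. Hence its $n$th iterate $\pi$ has range $N$ and fixes $N$ pointwise.

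For $0\le j\le k$, consider
$$d(x,y,z)=\pi\big(f(\underbrace{z,\dots,z}_{j},\,y,\,\underbrace{x,\dots,x}_{k-j})\big).$$
We have $d(x,y,x)=x$ for $x\in N$. As $j$ increases, the pairs $(d(a,a,b),d(a,b,b))$ form a chain from $a$ to $b$, so one of them is not in $\kappa$. Fix that $j$. By $(*)$, the map $y\mapsto d(a,y,b)$ permutes $N$. After iterating $d$ $n$ times in its second argument, we may assume that
$$d(a,y,b)=y\quad\text{and}\quad d(x,y,x)=x\qquad(x,y\in N).$$

Suppose that $N$ has a third element $c$. Then $a\not\le c$ or $c\not\le b$.

*Case 1: $a\not\le c$.* Put $h_y(z)=d(a,y,z)$, so that $h_y(a)=a$ and $h_y(b)=y$. By $(*)$, both $h_b$ and $h_c$ permute $N$. The polynomial $\varphi(y)=h_y^n(b)$ therefore has $\varphi(b)=\varphi(c)=b$. Also $\varphi(a)=a$, which contradicts $(*)$.

*Case 2: $c\not\le b$.* Put $h_y(x)=d(x,y,b)$, so that $h_y(a)=y$ and $h_y(b)=b$. Now $h_a$ and $h_c$ permute $N$. The polynomial $\varphi(y)=h_y^n(a)$ has $\varphi(a)=\varphi(c)=a$ and $\varphi(b)=b$, which again contradicts $(*)$. □

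Let $W=\{x\in\Pi: g(x)=g(p)\}$. Then $p\in W$ and $q\notin W$. Since $g$ preserves $\kappa$, the set $W$ is closed upwards under $\kappa$.

The next lemma shows that, if a constraint is needed to stay within $\kappa$, then its value distinguishes $W$ from its complement.

**Lemma 3** *Let $\rho\subseteq\Pi\times D^s\times\Pi$ and $R\subseteq D^s$ be preserved by $f$. Let $\rho_R$ be the set of pairs $(x,y)$ with $(x,z,y)\in\rho$ for some $z\in R$. Let $\rho_*$ be defined in the same way with $z$ unrestricted. Suppose that $\rho_R$ is reflexive, $\rho_R\subseteq\kappa$ and $\rho_*\not\subseteq\kappa$. Then no $z\in R$ occurs both in a triple of $\rho$ with $x,y\in W$ and in a triple of $\rho$ with $x,y\notin W$.*

**Proof.** The transitive closure of $\kappa\cup\rho_*$ is a compatible quasi-order larger than $\kappa$, so it contains a chain from $p$ to $q$. This chain must leave $W$, and it cannot do so by a step in $\kappa$. Hence $\rho$ contains a triple with $x\in W$ and $y\notin W$.

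In an expression for $g$, replace each constant $c$ by a triple $(c,z_c,c)\in\rho$ with $z_c\in R$. This gives a map from $\rho$ to itself of the form $(x,z,y)\mapsto(g(x),g'(z),g(y))$, where $g'(R)\subseteq R$.

Suppose that the conclusion fails, and write $a=g(p)$ and $b=g(q)$. Applying our map, we find that $\rho$ contains triples
$$(a,z,a),\qquad(b,z,b),\qquad(a,z^*,b),\qquad\text{with } z\in R.$$
Apply $f$ to $j$ copies of the second triple, one copy of the third, and $k-j$ copies of the first. By near-unanimity, the middle entry of the result is $z$. For $j=0,\dots,k$, the outer entries therefore form a chain in $\rho_R$ from $a$ to $b$. Thus $a\le b$, a contradiction. □

### 4.3 Shortcuts

Let $e\subseteq Q^2$ be idempotent and preserved by $f$, and let $\Pi=\{x:(x,x)\in e\}$ be its set of *loops*. Then $\Pi$ is closed under $f$, and $e\cap\Pi^2$ is a compatible quasi-order. Since $e$ equals all of its powers and $Q$ is finite:

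> for each $(x,y)\in e$, there is a loop $p$ with $(x,p)\in e$ and $(p,y)\in e$.

Let $W\subseteq\Pi$ be closed upwards under $e\cap\Pi^2$, and put $\hat W=We$. Note that $\hat We\subseteq\hat W$.

A *block* is a word whose relation is $e$. Consider a test $\tau$ of a constraint $C$ in a block $\alpha\tau\beta$. A *passage* of $\tau$ is a triple $(p,z,q)\in\Pi\times R_C\times\Pi$ for which some state $x$ satisfies the following: $(p,x)\in e[\alpha]$, $(x,q)\in[\beta]e$, and $\tau$ reads $z$ from $x$.

Let $Z$ be the set of tuples $z$ that occur in passages with $p\in W$. We call $(C,Z)$ the *key* of $\tau$. The test is *faithful* if every passage with $z\in Z$ has $q\in W$. Each constraint has at most $\nu=2^{|D|^r}$ possible keys.

**Lemma 4** *Let $v=B_1\cdots B_M$ be a product of blocks, with boundary tuples $Y_0,\dots,Y_M$. Suppose that every test in $v$ is faithful. Suppose also that every factor $v'$ of a block has $\mathrm{cost}(v')\le c'w(v')$, where $c'\ge1$. Then the statement "$Y_0\in\hat W\Rightarrow Y_M\in\hat W$" has a proof of weight at most $64\nu c'w(v)$.*

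**Proof.** Put $w_i=w(B_i)$ and $\omega=w(v)$. Define $d(i)$ so that $c'd(i)$ is the least weight of a proof that $Y_0\in\hat W\Rightarrow Y_i\in\hat W$. Then $d(0)=0$ and
$$d(i)\le d(i-1)+w_i. \tag{1}$$
In particular, we may assume that $\omega>0$.

*Step 1: a shared key gives a shortcut.* Suppose that $B_i$ and $B_j$ contain tests with the same key $(C,Z)$, where $1<i,j<M$. We do not assume that $i<j$. We claim that
$$d(j+1)\le d(i-1)+3w_i+w_{i+1}+w_{j-1}+3w_j+w_{j+1}. \tag{2}$$

Write $B_i=\alpha\tau\beta$, and prove the relations of $\alpha$, $\tau$, $\beta$ and $B_{i+1}$ separately. The last of these supplies a loop $q$ with $(Y_i,q)\in e$. If $Y_{i-1}\in\hat W$, we thus obtain a passage of $\tau$ that starts in $W$. So the value $z$ of the scope of $C$ lies in $Z$.

Next, prove the relations of $B_{j-1}$, of $B_{j+1}$, and of the three corresponding parts of $B_j$. They supply loops $p'$ and $q'$ with $(p',Y_{j-1})$, $(Y_j,q')$ and $(q',Y_{j+1})$ in $e$. Then $(p',z,q')$ is a passage of the test in $B_j$. If $z\in Z$, faithfulness gives $q'\in W$, and hence $Y_{j+1}\in\hat W$.

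Each of these two deductions involves at most six $L$-tuples of variables, including $Y_0$. The gluing rule now gives (2).

*Step 2: blocks that are heavy compared with their neighbours.* Call $j$ a *peak* if $w_i\le2^{|i-j|}w_j$ for all $i$. Peaks have positive weight. For any $i$, an index $j$ that maximises $2^{-|i-j|}w_j$ is a peak, and it satisfies $w_i\le2^{-|i-j|}w_j$.

Choose a maximal set of peaks with no two consecutive, and call its members $m_1<\dots<m_\ell$ *marked*. Every peak equals or is adjacent to a marked one. So every $i$ satisfies
$$w_i\le4\cdot2^{-|i-m|}w_m$$
for some marked $m$. Since marked indices are peaks, we may take $m$ to be the nearest marked index on one of the two sides of $i$. It follows that:

- the blocks strictly between consecutive marked indices $m,m'$ have $\sum w_i\le4(w_m+w_{m'})$;
- the blocks before $m_1$ have $\sum w_i\le 4w_{m_1}$, and those after $m_\ell$ have $\sum w_i\le 4w_{m_\ell}$.

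If $\ell\le2$, then (1) gives $d(M)\le18\omega$, and we are done. So assume that $\ell\ge3$. For $a<\ell$, put
$$\lambda_a=d(m_a+1)+4w_{m_a}.$$
By (1), we have $\lambda_1\le11\omega$ and $d(M)\le\lambda_{\ell-1}+9\omega$.

*Step 3: a covering argument.* For each real $\theta\in(\lambda_1,\lambda_{\ell-1}]$, let $a$ be the least index with $\lambda_a\ge\theta$, and put $m(\theta)=m_a$. Then $1<a<\ell$. Writing $m=m(\theta)$ and using (1), we have
$$d(m+1)\ge\theta-4w_m,\qquad d(m-1)\le\lambda_{a-1}+4w_m<\theta+4w_m.$$

Suppose that the blocks with indices $m=m(\theta)$ and $m'=m(\theta')$ share a key. Since $m$ and $m'$ are peaks, (2) gives $d(m'+1)\le d(m-1)+7(w_m+w_{m'})$. The same holds with $m$ and $m'$ exchanged. Hence
$$|\theta-\theta'|<11(w_m+w_{m'}). \tag{3}$$

Now choose $\theta$ with $w_{m(\theta)}$ as large as possible, and discard all points within distance $22w_{m(\theta)}$ of it. Repeat with the remaining points. By (3), the chosen blocks have pairwise disjoint sets of keys. Each has at least one key, so the process stops. Each constraint is tested in at most $\nu$ of the chosen blocks, so their weights sum to at most $\nu\omega$.

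The discarded intervals cover $(\lambda_1,\lambda_{\ell-1}]$. Therefore $\lambda_{\ell-1}-\lambda_1\le44\nu\omega$, and $d(M)\le64\nu\omega$. □

### 4.4 A bound on repeated relaxation

To make the tests faithful, we will remove those that are not needed. This can destroy the factorisation tree, so we need a second measure of progress.

An *annotation* of a word $u$ of length $m$ is a sequence of relations $A_0,\dots,A_m\subseteq Q^2$ such that:

- $A_i=A_{i-1}[u_i]$ for all $i\ge1$;
- no proper relaxation $v$ of a factor $u(i,i']$ satisfies $A_i[v]=A_{i'}$.

If no proper relaxation of $u$ has the same relation as $u$, then the relations of the prefixes of $u$ form an annotation.

We say that $u$ has *depth* $j$ if there are annotated words $u^1,\dots,u^j=u$, each a relaxation of the previous one, whose annotations are pairwise different at every position. Factors inherit depth $j$. No word has depth greater than $2^{|Q|^2}$.

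**Lemma 5** *Let $u$ have depth $j$, and let $u'$ be a relaxation of $u$ that has an annotation. Then $u'$ is a concatenation of at most $j$ pieces on which it coincides with $u$, at most $j+1$ pieces of depth $j+1$, and at most $2j$ single letters.*

**Proof.** For each $i\le j$, consider the positions at which the annotations of $u'$ and $u^i$ agree. If there are any, let $J_i$ be the interval from the first to the last. On $J_i$, the word $u'$ is a relaxation of $u^i$ that takes the first annotation of $u^i$ to the last. So $u'$ coincides with $u^i$ there, and hence with $u$.

Merge the intervals $J_i$ that overlap. The remaining positions form at most $j+1$ intervals. On these, the annotation of $u'$ differs everywhere from all $j$ earlier annotations, so the corresponding factors have depth $j+1$. There are at most $2j+1$ intervals in total, and consecutive ones are joined by single letters. □

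### 4.5 Proof of Proposition 2

Apply (T2) to the semigroup of binary relations on $Q$. Say that a word has *height at most $h$* if it is a factor of a word with a factorisation tree of height at most $h$. Every word has height at most $H$.

We show that there are constants $c(j,h)$ such that
$$\mathrm{cost}(u)\le c(j,h)\,w(u)$$
for all words of depth $j$ and height at most $h$. This suffices, because every word has a relaxation of depth $1$ with the same relation.

We use downward induction on $j$ and, for each $j$, upward induction on $h$. The claim is vacuous for $j>2^{|Q|^2}$ and trivial for $h=0$. Otherwise, put
$$c'=\max\{1,\ c(j+1,H),\ c(j,h-1)\}.$$

A word of height at most $h$ has the form $v\,B_1\cdots B_M\,v'$, with $M\ge0$. Here all the pieces have height at most $h-1$, and the $B_i$ share an idempotent relation $e$. By subadditivity, we need only treat $u=B_1\cdots B_M$ with $M\ge4$. Let $Y_0,\dots,Y_M$ be its boundary tuples, and let $\Pi$ be the set of loops of $e$.

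Fix loops $p,q$ with $(p,q)\notin e$. Choose a maximal compatible quasi-order $\kappa\supseteq e\cap\Pi^2$ that omits $(p,q)$, and let $W$ be as in Subsection 4.2. We will prove the statement
$$Y_1\in\hat W\ \Rightarrow\ Y_{M-1}\in\hat W \tag{4}$$
with weight $O(j\nu)\,c'w(u)$.

Starting from $B_2\cdots B_{M-2}$, remove tests for as long as the resulting word $u'$ satisfies
$$\big(e[u']e\big)\cap\Pi^2\subseteq\kappa. \tag{5}$$
The final word $u'$ has an annotation, since removing any further test would change its relation.

*Every test in an untouched block of $u'$ is faithful.* Write $u'=\alpha'\tau\beta'$, where $\tau$ tests $C$. Let $\rho$ consist of the triples $(x,z,y)$, with $x,y\in\Pi$, for which some state $\xi$ satisfies the following: $(x,\xi)\in e[\alpha']$, $(\xi,y)\in[\beta']e$, and $\tau$ reads $z$ from $\xi$. We do not require that $z\in R_C$.

The relation of each relaxed block contains $e$. Hence $\rho$ contains all passages of $\tau$, and $\rho_{R_C}$ is reflexive. By (5), $\rho_{R_C}\subseteq\kappa$. Since $\tau$ cannot be removed, $\rho_*\not\subseteq\kappa$.

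If $\tau$ were not faithful, the same $z$ would occur in a passage that starts in $W$ and in a passage that ends outside $W$. As $W$ is closed upwards under $\kappa$, the first would have both ends in $W$ and the second would have neither. This contradicts Lemma 3.

*Proof of (4).* Apply Lemma 5 to $u'$, and cut each unchanged piece at the first and last block boundaries that it contains. This gives
$$u'=\gamma_0v_1\gamma_1\cdots v_\ell\gamma_\ell,\qquad \ell\le j,$$
where each $v_i$ is a non-empty product of untouched blocks. The words $\gamma_i$ begin and end at block boundaries. Together they consist of at most $5j+1$ pieces, each of which is a single letter, a word of depth $j+1$, or a factor of an original block. By induction, their total cost is at most $(5j+1)c'w(u)$.

Since relaxed blocks contain $e$, condition (5) also holds with any $\gamma_i$ in place of $u'$. We claim that $\hat W[\gamma_i]e\subseteq\hat W$. Indeed, the final $e$-step passes through a loop. This loop is reached from $W$ by $e[\gamma_i]e$, so it lies in $W$.

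We can therefore carry membership in $\hat W$ across $\gamma_i$ and the block that follows it, by proving their relations. That block is the first block of $v_{i+1}$, or is $B_{M-1}$ when $i=\ell$. Lemma 4 carries membership across the rest of $v_{i+1}$. Chaining these implications proves (4), with weight at most $(6j+2+64\nu j)\,c'w(u)$.

*Conclusion.* Prove (4) for each of the at most $|Q|^2$ pairs $(p,q)$, and prove the relations of $B_1$ and $B_M$. The latter supply loops $p,q$ with
$$(Y_0,p),\ (p,Y_1),\ (Y_{M-1},q),\ (q,Y_M)\in e.$$
If $(p,q)\notin e$, then (4) for this pair gives $Y_{M-1}\in\hat W$. This forces $q\in W$, which is false. So $(p,q)\in e$, and hence $(Y_0,Y_M)\in e$.

This deduction involves only four $L$-tuples of variables. Its weight is at most $O(j\nu|Q|^2)\,c'w(u)$, which completes the induction. □

## 5 Hardness Results

### 5.1 Proof of Theorem 2

We may assume that $\Gamma$ is a core. Consider the following *pinning problem*. We are given *hard* constraints, drawn from a fixed finite set of relations that are pp-definable from $\Gamma^c$. We are also given a list of *pins*, each of which fixes a tuple of variables of bounded length to given values. We seek the fewest pins that are inconsistent with the hard constraints.

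**Lemma 6** *The pinning problem reduces in polynomial time to Min-Conflict($\Gamma$) with 0-1 weights, losing only a constant factor.*

**Proof.** We use a standard simulation of constants in a core (compare [5]). Introduce a variable $c_a$ for each $a\in D$. For every $R\in\Gamma$ and every $(a_1,\dots,a_s)\in R$, add the constraint $R(c_{a_1},\dots,c_{a_s})$ with weight zero. In any solution, the values of the $c_a$ define an automorphism. After applying its inverse, we may assume that $c_a=a$ for all $a$.

Expand the hard constraints into their pp-definitions, with weight zero. Equalities and constants are handled by identifying variables.

To represent $z=a$, take each of the initial constraints that contains $c_a$, replace $c_a$ by $z$, and give the copy weight one. These copies all hold if and only if the map that sends $a$ to the value of $z$, and fixes all other elements, is a polymorphism. In a core, this means that $z=a$.

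Each pin is thus represented by at most $K$ constraints, for some constant $K$. An inconsistent set $T$ of pins gives a conflict of weight at most $K|T|$. Conversely, the pins that contribute to a conflict form an inconsistent set, whose size is at most the weight of that conflict. □

We now reduce (H1) or (H2) to the pinning problem. View the binary polymorphisms of $\Gamma^c$ as vectors in $D^{D^2}$, and let $x$ and $y$ be the two projections. Define
$$\rho=\Big\{\big(\phi(x,y,x,x,y),\ \phi(x,x,y,y,y),\ \phi(x,y,y,x,y)\big)\Big\},$$
where $\phi$ ranges over the 5-ary polymorphisms of $\Gamma^c$. This relation is preserved by all polymorphisms of $\Gamma^c$, so it is pp-definable. Taking $\phi$ to be a projection shows that it contains
$$(x,x,x),\quad(y,x,y),\quad(x,y,y),\quad(x,y,x),\quad(y,y,y). \tag{6}$$
Let $G$ be the digraph with an arc $(u,v)$ whenever $(u,x,v)\in\rho$.

*Case 1: $G$ has no directed path from $x$ to $y$.* Given a monotone formula, build a two-terminal directed network. Each occurrence of a variable $i$ becomes an arc labelled $i$. Conjunctions become series compositions, and disjunctions become parallel compositions.

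Introduce a vector of variables for each node, and a vector $z_i$ for each label. For each arc $(u,v)$ labelled $i$, impose the hard constraint $\rho(u,z_i,v)$. Fix the source to $x$ and the sink to $y$ by hard constraints. The pins are $z_i=x$.

If a set $T$ of variables makes the formula true, then the network has a source–sink path with all labels in $T$. A solution obeying the pins in $T$ would give a path from $x$ to $y$ in $G$. So these pins are inconsistent.

If $T$ makes the formula false, set $z_i=x$ for $i\in T$, and $z_i=y$ otherwise. By (6), every subnetwork admits the terminal values $(x,x)$ and $(y,y)$. By induction, every false subformula also admits $(x,y)$. For a conjunction, switch from $x$ to $y$ inside one false child. For a disjunction, do so inside all children. So the pins in $T$ are consistent, and we have encoded (H1).

*Case 2: $G$ has such a path.* Let $\phi_1,\dots,\phi_n$ be polymorphisms that give its arcs. Consider the sequence of 4-ary terms
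$$a,\ \ \phi_1(a,d,b,b,c),\ \ \phi_1(a,d,c,b,c),\ \dots,\ \phi_n(a,d,b,b,c),\ \ \phi_n(a,d,c,b,c),\ \ d.$$
The identities $\phi_i(x,x,y,y,y)=x$ show that each term equals $a$ when $d=a$ and $c=b$. The two terms built from the same $\phi_i$ agree when $b=c$. Since the arcs form a path from $x$ to $y$, all other consecutive terms agree when $a=b$ and $c=d$. By (A3), $\mathcal V$ is congruence modular.

A modular, meet-semidistributive lattice is distributive. As $\Gamma$ has no NU polymorphism, (A1) shows that $\mathcal V$ is not congruence meet-semidistributive. So (A2) applies for some prime $p$.

Take an instance of (H2), with code $\mathcal C$ and target $u\notin\mathcal C$. Impose the hard equations $u\cdot z=1$, and $v\cdot z=0$ for each $v$ in a basis of $\mathcal C$. The pins are $z_i=0$. By linear algebra, a set $T$ of pins is inconsistent if and only if $T$ contains the support of $u-v$ for some $v\in\mathcal C$. So the optimum equals the distance from $u$ to $\mathcal C$.

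Using auxiliary variables, write the equations with three variables each. Let $h$ and $h'$ be the homomorphisms from and to $\mathbb Z_p$ given by (A2). Their composition preserves every equation $z=a$, so it is the identity on $\mathbb Z_p$. Replace each equation by its pp-definable counterpart, and each pin by $z_i=h(0)$. The maps $h$ and $h'$ show that the same sets of pins are consistent.

Both reductions have polynomial size, and Theorem 2 follows from Lemma 6. □

### 5.2 Proof of Theorem 3

Suppose first that the irreducible instances have treewidth less than $t$. Given a minimal conflict $F$, split its variables for as long as it remains unsatisfiable. The result is irreducible. Take a tree decomposition of it with bags of size at most $t$, place each constraint at one node, and replace each copy of a variable by the original. This gives a refutation of $F$ that uses each constraint exactly once. So Proposition 1 finds a minimum-weight conflict.

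Otherwise, the graphs of the irreducible instances form a recursively enumerable class of unbounded treewidth. For any such class, binary constraint satisfaction with unrestricted domains and with constraint graph in the class is W[1]-hard, when parameterised by the size of the graph [16, 21].

Let $\Phi$ be such a problem. By enumeration, find an irreducible $\Gamma$-instance $J$ with the same graph. Build an instance $I$ whose variables are the pairs $(v,a)$, where $v$ is a variable of $\Phi$ and $a$ is a value. For each constraint $C$ of $J$, consider each assignment $\sigma$ to the variables in its scope that satisfies the constraints of $\Phi$ among them. Add to $I$ a copy of $C$ in which each $v$ is replaced by $(v,\sigma(v))$.

A solution of $\Phi$ gives a copy of $J$ inside $I$. Conversely, every conflict in $I$ contains a copy of each constraint of $J$, since $J$ is minimally unsatisfiable. A conflict with exactly $|J|$ constraints is therefore a splitting of $J$, and it cannot be proper. It selects one value for each variable, and these values solve $\Phi$.

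With all weights equal to $1/(|J|+1)$, a conflict inequality is thus violated if and only if $\Phi$ has a solution. Polynomial-time exact separation would give a fixed-parameter algorithm for $\Phi$. □

**Example 1** *Let $\Gamma$ consist of the Boolean relations $a\ne b$ and $(a=b)\wedge(c=d)$. Both are preserved by majority, so Theorem 1 applies. Take a cycle made of one disequality and $2m$ equalities, and pair up the equalities to form $m$ constraints. This instance is irreducible. Its graph can be made to contain the cycle together with any perfect matching on $2m$ of its nodes, so the treewidth is unbounded. Hence the factor $c$ in Theorem 1 cannot be reduced to $1$ in general, unless FPT = W[1].* □

## 6 Conclusions

We have shown that the odd cycle approach to gadgets extends, up to a constant factor, to every finite language whose core has a near-unanimity polymorphism. Unless $\mathcal P=\mathcal{NP}$, constant-factor separation of conflict inequalities is impossible for all other finite languages. The same dichotomy holds for approximating minimum-weight unsatisfiable subsets of constraints, which may be of interest outside integer programming.

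Three questions remain. First, our constant $c$ is very large, and it would be useful to find good bounds for specific languages, along with conditions under which tree inequalities define facets. Second, we do not know an algebraic description of the languages for which Theorem 3 gives exact separation. Third, Theorem 2 concerns the conflict inequalities themselves. It does not rule out a tractable family of other valid inequalities that implies them.
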